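\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\ii}{\mathrm{i}}
\newenvironment{statement}[1]{\par\medskip\noindent{\bf #1.}\itshape\ }{\par\medskip}
\newenvironment{pf}[1]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{A short proof of the replica symmetric dynamics of belief propagation in spin glass models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Kabashima's description of belief propagation (BP) in $K$-spin Ising spin glasses with $C$ independent two-valued couplings per spin. We assume that any two spins share $o(C)$ couplings as $C\to\infty$, which covers fully connected and random regular models. The initial beliefs are identically distributed, independent between spins and independent of the couplings. Then, for any fixed number of updates, the BP fields are asymptotically Gaussian and follow the forward iteration of the replica symmetric equations. If this iteration converges and the thermodynamic limit is taken first, the Almeida-Thouless condition is the threshold for the growth of a centered independent perturbation under the linearized update. For nonzero initial beliefs it also decides whether successive iterates approach each other. The Gaussian limit follows from one Taylor identity, one moment induction and a differential equation for a characteristic function.
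\end{abstract}
\maketitle

Belief propagation (BP) \cite{Pearl} is one of the main links between spin glass (SG) theory and information processing. Kabashima \cite{Kaba} argued that, in SG models of infinite connectivity, its macroscopic dynamics is the forward iteration of the replica symmetric (RS) equations and its microscopic instability is that of Almeida and Thouless (AT) \cite{AT}. His derivation assumes that the feedback of a belief on itself through cycles can be ignored. Rigorous results of this kind, now called state evolution, have since been obtained in several ways. Gaussian conditioning \cite{Bolthausen,BM} treats an Onsager-corrected iteration with Gaussian couplings, so reaching BP with two-valued couplings also takes a universality theorem and a comparison of the two algorithms. Expansions in trees or diagrams \cite{BLM,WZF,Hachem,JP} allow general couplings, but they treat polynomial updates and reach $\tanh$ through a further approximation. Other proofs compare the iteration with an auxiliary cavity iteration \cite{CT,BHX}. Closest to the present work are Refs.~\cite{CL,GSS,DGPZ}, which estimate derivatives of the iterates with respect to the couplings.

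Our aim is to prove Kabashima's result directly for BP, without these intermediate steps. The main observation is that a BP field is asymptotically insensitive to every coupling that does not appear explicitly in its defining sum. Because BP does not backtrack, this property passes from one update to the next by a single second moment estimate. Integration by parts then gives the Gaussian limit. The argument is the same for every interaction order and every growth rate of the connectivity, and it never counts cycles. Theorem~1 below gives the macroscopic dynamics, and Theorems~2 and~3 deduce the AT condition from it.

We consider $N$ Ising spins with the Hamiltonian
\begin{equation}
{\cal H}=-\sum_\mu J_\mu\prod_{l\in\cL(\mu)}S_l .
\end{equation}
Each set $\cL(\mu)$ consists of $K\ge2$ distinct spins, and each spin $l$ belongs to a set $\cM(l)$ of $C$ couplings. The pairs $(\mu,l)$ with $\mu\in\cM(l)$ are the edges of a bipartite graph. As in Ref.~\cite{Kaba}, the couplings are independent, with
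\begin{equation}
J_\mu=\pm\epsilon,\qquad \epsilon=J/\sqrt C,\qquad \Ex J_\mu=J_0/C .
\label{eq:law}
\end{equation}
The parameters $K$, $J>0$, $J_0\ge0$ and the inverse temperature $\beta>0$ are fixed. By {\em infinite connectivity} we mean any sequence of graphs such that
\begin{equation}
\Delta/C\to0,\qquad\text{where}\quad \Delta=\max_{j\ne l}|\cM(j)\cap\cM(l)| .
\label{eq:Delta}
\end{equation}
This forces $C,N\to\infty$, since $\Delta\ge1$ and $(K-1)C\le(N-1)\Delta$. It holds for the Sherrington-Kirkpatrick model \cite{SK}, where $\Delta=1$, and for the fully connected $K$-spin model, where $\Delta/C=(K-1)/(N-1)$.

Condition (\ref{eq:Delta}) also holds in probability for a uniformly random graph, whenever $N,C\to\infty$. This follows from a standard switching argument \cite{McKay}. Let $p_r$ be the probability that two given spins $j,l$ share exactly $r$ couplings. Choose a shared coupling $\mu$ and an edge $(\nu,k)$ with $\nu\notin\cM(j)\cup\cM(l)$ and $k\notin\cL(\mu)$. Replacing $(\mu,j),(\nu,k)$ by $(\mu,k),(\nu,j)$ lowers $r$ by one. There are at least $rC(N-3K)$ such moves from each graph, and at most $KC^2$ of them lead to any given graph. Hence $p_r\le x^r/r!\le(ex/r)^r$ with $x=KC/(N-3K)$. For fixed $\delta>0$ and $r\ge\delta C$ we have $ex/r=O(1/N)$, so a union bound over $j,l,r$ gives $\Pr(\Delta\ge\delta C)\to0$. By conditioning on the graph, the limits proved below under (\ref{eq:Delta}) therefore hold in probability for the random model too.

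BP updates beliefs $m^t_{\mu l}$ and fields $h^t_{\mu l}$ according to $m^{t+1}_{\mu l}=\tanh h^{t+1}_{\mu l}$ and
\begin{equation}
h^{t+1}_{\mu l}
=\sum_{\nu\in\cM(l)\setminus\mu}\tanh^{-1}\Big(\tanh(\beta J_\nu)\prod_{j\in\cL(\nu)\setminus l}m^t_{\nu j}\Big)
=\sum_{\nu\in\cM(l)\setminus\mu}J_\nu\,\gamma\Big(\prod_{j\in\cL(\nu)\setminus l}m^t_{\nu j}\Big),
\label{eq:BP}
\end{equation}
where $\gamma(x)=\epsilon^{-1}\tanh^{-1}(x\tanh\beta\epsilon)$. The second equality is exact because $J_\nu=\pm\epsilon$. As $C\to\infty$, $\gamma(x)\to\beta x$ uniformly on $[-1,1]$, together with all derivatives. We also allow the symbol $\mu=0$, for which nothing is removed from the sum, so that $m^t_l=m^t_{0l}$ is the estimate of the spin average.

In order to treat BP and its linearization together, we study recursions of the form
\begin{equation}
z^t_{\mu l}=\sum_{\nu\in\cM(l)\setminus\mu}J_\nu X^t_{\nu l},\qquad
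X^t_{\nu l}=g_t\big(Z^{t-1}_{\nu j}:j\in\cL(\nu)\setminus l\big)\qquad(t\ge1),
\label{eq:rec}
\end{equation}
where $Z^t_{\mu l}=(z^0_{\mu l},\dots,z^t_{\mu l})$ is the history of a message. The following two assumptions are in force throughout.
\begin{itemize}
\item The initial data $z^0_{\mu l}=(m^0_{\mu l},\delta h^0_{\mu l})\in[-1,1]^2$ consist of a belief and a perturbation. Given the graph, they all have the same fixed law and are independent of the couplings, and the families $(z^0_{\mu l})_\mu$ of different spins are independent.
\item The real functions $g_t$ are smooth and may depend on $C$. Each $g_t$, and each of its derivatives, is bounded by a polynomial that does not depend on $C$. As $C\to\infty$, $g_t\to\bar g_t$ locally uniformly.
\end{itemize}
Equation (\ref{eq:BP}) has this form with $z^t=h^t$ and $\bar g_t=\beta\prod_j m_j^{t-1}$.

We begin with the macroscopic behavior. For fixed $C$ and a uniformly random graph, the argument is well known \cite{RU}, and we only recall it. The history $Z^t_{\mu l}$ depends only on the ball of radius $2t$ around $l$. For fixed $K,C,t$, this ball is a tree with probability tending to one as $N\to\infty$ \cite{RU}. On a tree, the histories entering (\ref{eq:rec}) are independent. Given the graph, histories with disjoint balls are also independent, and each ball meets $O(1)$ others. By Chebyshev's inequality, the empirical law of $Z^t_{\mu l}$ over the edges converges in probability to the law determined by
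\begin{equation}
(z^s)_{1\le s\le t}\overset{\rm law}{=}
\Big(\sum_{i=1}^{C-1}\cJ_i\,g_s(Z^{s-1}_{i,1},\dots,Z^{s-1}_{i,K-1})\Big)_{1\le s\le t}.
\label{eq:tree}
\end{equation}
Here the $\cJ_i$ follow (\ref{eq:law}), the $Z_{i,j}$ are copies of the history up to time $t-1$, and all of these and $z^0$ are independent. For BP this is the recursion of Ref.~\cite{Kaba} for the distributions of beliefs.

At infinite connectivity the balls need not be trees. The limit is now a process $Z^t=(z^0,\dots,z^t)$, written without edge indices. In it, $z^0$ has the initial law and $(z^1,z^2,\dots)$ is a Gaussian sequence independent of $z^0$, defined recursively by
\begin{equation}
\Ex z^t=J_0\,\Ex X^t,\qquad {\rm Cov}(z^s,z^t)=J^2\,\Ex X^sX^t,\qquad
X^t=\bar g_t(Z_1^{t-1},\dots,Z_{K-1}^{t-1}),
\label{eq:SE}
\end{equation}
where $Z_1,\dots,Z_{K-1}$ are independent copies of the process.

\begin{statement}{Theorem 1}
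Assume (\ref{eq:Delta}), and fix $t$ and $d$. For any choice, in each graph, of distinct spins $l_1,\dots,l_d$ and of $\mu_q\in\cM(l_q)\cup\{0\}$, the histories $Z^t_{\mu_ql_q}$, $q=1,\dots,d$, converge jointly in law to $d$ independent copies of $Z^t$. Moreover, for every continuous $\psi$ of polynomial growth, both
\[
\frac1{NC}\sum_l\sum_{\mu\in\cM(l)}\psi(Z^t_{\mu l})\qquad\text{and}\qquad\frac1N\sum_l\psi(Z^t_{0l})
\]
converge in $L^2$ to $\Ex\psi(Z^t)$.
\end{statement}

For the proof, we regard (\ref{eq:rec}) as defining smooth functions of real couplings in $[-\epsilon,\epsilon]$. We write $\partial_\nu=\partial/\partial J_\nu$, and $\partial_A=\prod_{\nu\in A}\partial_\nu$ for a finite multiset $A$. Let ${\cal P}$ be the class of all product laws of the couplings with $|J_\nu|\le\epsilon$ and $|\Ex J_\nu|\le J_0/C$. This class contains (\ref{eq:law}), and it is closed under multiplying couplings by constants in $[0,1]$. Put
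\[
\|G\|_p=\sup_{\cal P}\,(\Ex|G|^p)^{1/p},
\]
where the expectation includes the initial data.

\begin{statement}{Lemma 1}
Suppose that $\nu_1,\dots,\nu_p$ take $r$ distinct values. For smooth $G$ and any law in ${\cal P}$,
\begin{equation}
|\Ex\,J_{\nu_1}\cdots J_{\nu_p}G|\le c\,C^{-r}\max_{T\subset\{\nu_1,\dots,\nu_p\}}\|\partial_TG\|_1,
\label{eq:moment}
\end{equation}
where $c$ depends only on $p,J,J_0$. Under the law (\ref{eq:law}),
\begin{equation}
\Ex J_\nu G=\frac{J_0}C\,\Ex G+\frac{J^2}C\,\Ex\,\partial_\nu G
+O(C^{-3/2})\big(\|\partial_\nu G\|_1+\|\partial^2_\nu G\|_1\big).
\label{eq:ibp}
\end{equation}
\end{statement}

\begin{pf}{Proof}
Both claims come from the identity
\begin{equation}
J_\nu G=J_\nu\,G|_{J_\nu=0}+J_\nu^2\int_0^1(\partial_\nu G)|_{J_\nu\to uJ_\nu}\,du .
\label{eq:Taylor}
\end{equation}
Apply it to each index that occurs exactly once in $\nu_1,\dots,\nu_p$. This gives at most $2^p$ terms. In each term, a coupling left to the first power is independent of all other factors and contributes its mean, which is $O(1/C)$. Each of the remaining distinct couplings occurs to a power at least two, and that power is $O(1/C)$ pointwise. What is left is some $\partial_TG$ evaluated at rescaled couplings, whose law is again in ${\cal P}$. This proves (\ref{eq:moment}).

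For (\ref{eq:ibp}), take the expectation of (\ref{eq:Taylor}) with $J_\nu^2=J^2/C$. Replacing $J_\nu$ by $uJ_\nu$, with $u\in[0,1]$, changes the expectation of a function $H$ by at most $\epsilon\|\partial_\nu H\|_1$. Use this for $H=G$ and $H=\partial_\nu G$.
\end{pf}

Call a quantity {\em tame} if each of its norms $\|\cdot\|_p$ is $O(1)$, and {\em negligible} if each is $o(1)$. These estimates may depend on $p$, $t$ and $|A|$, but they must be uniform in the choice of spins and couplings. By H\"older's inequality, a product of tame quantities is tame, and it is negligible if one factor is. A tame $G$ with $\|G\|_2=o(1)$ is negligible, since $\|G\|_p^p\le\|G\|_2\|G\|_{2p-2}^{p-1}$ for $p\ge2$.

Differentiating (\ref{eq:rec}) gives
\begin{equation}
\partial_Az^t_{\mu l}=\sum_{\nu\in A:\ \nu\in\cM(l)\setminus\mu}\partial_{A-\nu}X^t_{\nu l}+R^t_{\mu l}(A),\qquad
R^t_{\mu l}(A)=\sum_{\nu\in\cM(l)\setminus\mu}J_\nu\,\partial_AX^t_{\nu l}.
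\label{eq:Leibniz}
\end{equation}
The first sum counts multiplicities and has at most $|A|$ terms. For $A\ne\emptyset$, the remainder $R$ measures the indirect influence of the couplings in $A$, including their feedback through cycles. Given $l$, we say that $\nu\in\cM(l)$ is {\em isolated from} $A$ if no member of $A$, other than $\nu$ itself, contains a spin of $\cL(\nu)\setminus l$. A coupling that is not isolated contains $l$ and one of at most $K|A|$ other spins. Thus at most $K|A|\Delta$ couplings in $\cM(l)$ fail to be isolated from $A$.

\begin{statement}{Lemma 2}
Assume (\ref{eq:Delta}). For every $t\ge1$ and all $A$ of any fixed size:

\noindent{\rm(a)} $\partial_AX^t_{\nu l}$, $R^t_{\mu l}(A)$ and $\partial_Az^t_{\mu l}$ are tame;

\noindent{\rm(b)} $\partial_AX^t_{\nu l}$ is negligible if $A\neq\emptyset$ and $\nu$ is isolated from $A$;

\noindent{\rm(c)} $R^t_{\mu l}(A)$ is negligible if $A\neq\emptyset$.
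\end{statement}

\begin{pf}{Proof}
We use induction on $t$, for all $A$ at once. The initial data are bounded and their derivatives vanish. By the chain rule, $\partial_AX^t_{\nu l}$ is a sum of $O(1)$ terms. Each term is a derivative of $g_t$ multiplied by factors $\partial_Bz^s_{\nu j}$, where $s<t$, $j\in\cL(\nu)\setminus l$, and the nonempty multisets $B$ partition $A$.

(a) All these factors are tame by induction and by the polynomial bounds on $g_t$ and its derivatives. So $\partial_AX^t_{\nu l}$ is tame. For even $p$, expand $\Ex R^t_{\mu l}(A)^p$ as a sum over $\nu_1,\dots,\nu_p$. There are $O(C^r)$ terms with $r$ distinct indices, and each is $O(C^{-r})$ by (\ref{eq:moment}). Hence $R^t_{\mu l}(A)$ is tame, and so is $\partial_Az^t_{\mu l}$ by (\ref{eq:Leibniz}).

(b) Since $A\ne\emptyset$, each term of the chain rule contains a factor $\partial_Bz^s_{\nu j}$. Since $\nu$ is isolated from $A$, the multiset $B$ avoids $\cM(j)\setminus\nu$. The factor therefore vanishes if $s=0$, and otherwise equals $R^s_{\nu j}(B)$ by (\ref{eq:Leibniz}). It is negligible by (c) at time $s$. This is where we use that BP does not backtrack.

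(c) Write
\[
\Ex R^t_{\mu l}(A)^2=\sum_{\nu,\nu'\in\cM(l)\setminus\mu}\Ex\,J_\nu J_{\nu'}G_{\nu\nu'},\qquad
G_{\nu\nu'}=\partial_AX^t_{\nu l}\;\partial_AX^t_{\nu'l}.
\]
By (\ref{eq:moment}) and (a), each diagonal term is $O(C^{-1})$ and each off-diagonal term is $O(C^{-2})$. Suppose that $\nu$ is isolated from $A+\nu'$. Then $\partial_TG_{\nu\nu'}$ is negligible for every $T\subset\{\nu,\nu'\}$, by the product rule, (a) and (b). For such pairs the bounds improve to $o(C^{-1})$ and $o(C^{-2})$. Only $O(\Delta)$ diagonal and $O(C\Delta)$ off-diagonal pairs are not of this kind. Hence $\|R^t_{\mu l}(A)\|_2^2\le o(1)+O(\Delta/C)=o(1)$.
\end{pf}

\begin{pf}{Proof of Theorem 1}
We prove the first claim by induction on $t$, for all $d$ at once. For $t=0$ it is an assumption. Suppose that it holds for $t-1$. The convergence is uniform in the indices, because they may be chosen freely in each graph. By Lemma~2(a), it extends to expectations of continuous functions of polynomial growth.

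Fix $v_q\in\mathbb R^2$ and $u_{qs}\in\mathbb R$, and put
\[
V=\sum_qv_q\cdot z^0_{\mu_ql_q},\qquad
W=\sum_q\sum_{s=1}^tu_{qs}z^s_{\mu_ql_q}=\sum_\nu J_\nu Y_\nu,\qquad
Y_\nu=\sum_{q:\ \nu\in\cM(l_q)\setminus\mu_q}\ \sum_{s=1}^tu_{qs}X^s_{\nu l_q}.
\]
The sum over $\nu$ has at most $dC$ terms. For $p=1,2$ we have, in $L^2$,
\begin{equation}
\frac1C\sum_\nu Y_\nu^p\longrightarrow y_p=\sum_q\Ex\Big(\sum_{s=1}^tu_{qs}X^s\Big)^p .
\label{eq:LLN}
\end{equation}
Indeed, at most $d^2\Delta=o(C)$ couplings contain two of the spins $l_q$, so each $q$ can be treated separately. For all but $K\Delta C=o(C^2)$ pairs $\nu,\nu'\in\cM(l_q)$, the sets $\cL(\nu)\setminus l_q$ and $\cL(\nu')\setminus l_q$ are disjoint. The induction hypothesis for $2(K-1)$ spins, together with $g_s\to\bar g_s$, then shows that the average over $\nu$ has the stated limiting mean and a vanishing variance.

Now let $\phi(\tau)=\Ex e^{\ii(V+\tau W)}$ for $0\le\tau\le1$, so that
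\[
\phi'(\tau)=\ii\sum_\nu\Ex\,J_\nu Y_\nu e^{\ii(V+\tau W)}.
\]
Lemma~2(b) with $A=\{\nu\}$ shows that $\partial_\nu Y_\nu$ is negligible. Lemma~2(c) and (\ref{eq:Leibniz}) show that $\partial_\nu W-Y_\nu$ is negligible. We apply (\ref{eq:ibp}) to $G=Y_\nu e^{\ii(V+\tau W)}$, whose derivatives are tame, and then use (\ref{eq:LLN}). Uniformly in $\tau$, this yields
\begin{align*}
\phi'(\tau)&=\Ex\Big[\Big(\frac{\ii J_0}C\sum_\nu Y_\nu-\frac{\tau J^2}C\sum_\nu Y_\nu^2\Big)e^{\ii(V+\tau W)}\Big]+o(1)\\
&=(\ii J_0y_1-\tau J^2y_2)\,\phi(\tau)+o(1).
\end{align*}
Hence $\phi(1)=\phi(0)\exp(\ii J_0y_1-J^2y_2/2)+o(1)$, where $\phi(0)=\prod_q\Ex e^{\ii v_q\cdot z^0}$. By (\ref{eq:SE}), the limit is the characteristic function of $d$ independent copies of $Z^t$. This completes the induction.

The cases $d=1,2$ and Lemma~2(a) give the first two moments of the empirical averages, because only a fraction $1/N$ of the pairs of terms involve the same spin. This proves the second claim.
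\end{pf}

For BP, the limit variable $X^{t+1}$ is $\beta$ times a product of $K-1$ independent copies of $m^t$. Write $M^t=\Ex m^t$ and $Q^t=\Ex(m^t)^2$. Theorem~1 states that, for $t\geq1$, the empirical law of the fields converges to a Gaussian with mean $E^t$ and variance $F^t$, where
\begin{align}
E^{t+1}&=\beta J_0(M^t)^{K-1},& F^{t+1}&=\beta^2J^2(Q^t)^{K-1},\label{eq:EF}\\
M^t&=\int Dz\,\tanh(\sqrt{F^t}z+E^t),& Q^t&=\int Dz\,\tanh^2(\sqrt{F^t}z+E^t).\label{eq:MQ}
\end{align}
Here $Dz$ is the standard Gaussian measure, and the recursion starts from the moments $M^0,Q^0$ of the initial law. The averages $N^{-1}\sum_lm_l^t$ and $N^{-1}\sum_l(m_l^t)^2$ converge to $M^t$ and $Q^t$. This is the forward iteration of the RS equations found in Ref.~\cite{Kaba}, and it holds at every temperature. The theorem also gives
\begin{equation}
{\rm Cov}(h^{s+1},h^{t+1})=\beta^2J^2(\Ex\,m^sm^t)^{K-1}.
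\label{eq:cov}
\end{equation}

Several ingredients of this proof come from earlier work. Lemma~1 and Lemma~2(a) are a version of the derivative bounds of Chen and Lam \cite{CL}, who used them to compare general couplings with Gaussian ones. The differential equation for $\phi$ is Tikhomirov's form of Stein's method \cite{Tikhomirov}. Gufler, Schertzer and Schmidt \cite{GSS} applied Stein's method to an Onsager-corrected iteration for the Gaussian Sherrington-Kirkpatrick model, with derivative estimates that keep track of the connected components of the differentiated couplings. Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} proved a strengthening of the bounds of Ref.~\cite{CL} in order to justify the dynamical cavity method. The simplification here is Lemma~2(b,c), which replaces such refined estimates by one qualitative statement and one second moment. It is specific to non-backtracking updates, whereas those works treat other iterations.

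Convergence of $M^t$ and $Q^t$ does not mean that individual beliefs settle down. Following Ref.~\cite{Kaba}, we test this with $D^t=N^{-1}\sum_l(m_l^t-m_l^{t-1})^2$. By Theorem~1, $D^t$ converges to $\bar D^t=\Ex(m^t-m^{t-1})^2$, and so does the corresponding average over edges. For a stationary solution $(M,Q,E,F)$ of (\ref{eq:EF}) and (\ref{eq:MQ}), define
\begin{equation}
\lambda=(K-1)\beta^2J^2Q^{K-2}\int Dz\,\big(1-\tanh^2(\sqrt Fz+E)\big)^2,
\label{eq:AT}
\end{equation}
where $Q^{K-2}$ is read as $1$ if $K=2$. The equation $\lambda=1$ is the AT condition of the $K$-spin model \cite{AT,Gardner,Nishimori}. The next proof adapts Bolthausen's convexity argument \cite{Bolthausen} to general $K$ and to a nonstationary start.

\begin{statement}{Theorem 2}
Assume (\ref{eq:Delta}). Suppose that $Q^0>0$ and that $(M^t,Q^t)\to(M,Q)$ as $t\to\infty$. If $\lambda\le1$, then $\bar D^t\to0$. If $\lambda>1$, then $\liminf_t\bar D^t>0$.
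\end{statement}

\begin{pf}{Proof}
All $Q^t$ and $F^t$ are positive. If $Q=0$, then $\bar D^t\to0$ and we only need to check that $\lambda\le1$. For $K\ge3$ we have $\lambda=0$. For $K=2$ we have $\lambda=\beta^2J^2$ and $Q^{t+1}=(1+o(1))\Ex(h^{t+1})^2\ge(\lambda+o(1))Q^t$, which rules out $\lambda>1$.

Let $Q>0$. Put $c_t=\Ex m^tm^{t-1}/\sqrt{Q^tQ^{t-1}}$, so that $\bar D^t=2Q(1-c_t)+o(1)$. For $t\ge2$, let $\rho_t$ be the correlation coefficient of $h^t$ and $h^{t-1}$. Expand $\tanh(\sqrt{F^t}z+E^t)/\sqrt{Q^t}$ in orthonormal Hermite polynomials. The coefficients $(\alpha_{t,k})_{k\ge0}$ form a unit vector, which converges in $\ell^2$ to the corresponding vector $(\alpha_k)$ of the stationary solution. Equation (\ref{eq:cov}), Mehler's formula and Parseval's identity for the derivative give, respectively,
\begin{equation}
\rho_{t+1}=c_t^{K-1},\qquad c_t=\sum_k\alpha_{t,k}\alpha_{t-1,k}\rho_t^k,\qquad (K-1)\sum_kk\alpha_k^2=\lambda .
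\label{eq:rho}
\end{equation}

Suppose that $\lambda\le1$. We have $\rho_{t+1}=\Psi(\rho_t)+o(1)$, where $\Psi(\rho)=(\sum_k\alpha_k^2\rho^k)^{K-1}$ is a probability generating function with mean $\lambda$. It is not affine, because $\tanh$ is not. For $k\ge2$ and $-1\le\rho<1$ we have $1-\rho^k<k(1-\rho)$. Hence $\Psi(\rho)>1-\lambda(1-\rho)\ge\rho$ on $[-1,1)$. Now $\rho_*=\liminf\rho_t$ equals $\Psi(\rho')$ for some limit point $\rho'\ge\rho_*$. This forces $\rho'=1$ and $\rho_*=1$, and therefore $c_t\to1$.

Suppose that $\lambda>1$. Choose $k_0$ with $(K-1)\sum_{k\le k_0}k\alpha_k^2>1$, and put $x_t=1-|\rho_t|$. Since $\sum_k|\alpha_{t,k}\alpha_{t-1,k}|\le1$, equation (\ref{eq:rho}) gives $x_{t+1}\ge f_t(x_t)$, where
\[
f_t(x)=1-\Big(1-\sum_{k\le k_0}|\alpha_{t,k}\alpha_{t-1,k}|\,\big(1-(1-x)^k\big)\Big)^{K-1}.
\]
These polynomials vanish at $0$. They are strictly increasing on $[0,1]$, since every $\alpha_{t,1}$ is positive. Their coefficients converge, and the limiting slope at $0$ exceeds one. So there is $\delta>0$ such that $f_t(x)\ge\min(x,\delta)$ on $[0,1]$ for all large $t$. Since $m^1$ is nonconstant and independent of $m^0$, we have $|c_1|=|M^0M^1|/\sqrt{Q^0Q^1}<1$, that is, $x_2>0$. It follows that every $x_t$ is positive and that $\inf_tx_t>0$. Finally, $1-c_t\ge1-|c_t|\ge x_{t+1}/(K-1)$.
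\end{pf}

We turn to the linear stability. Freeze the beliefs at their values $m_{\nu j}=m^s_{\nu j}$ after $s$ updates, and apply the Jacobian of (\ref{eq:BP}) at this point repeatedly:
\begin{equation}
\delta h^{n+1}_{\mu l}=\sum_{\nu\in\cM(l)\setminus\mu}J_\nu\,
\gamma'\Big(\prod_{k\in\cL(\nu)\setminus l}m_{\nu k}\Big)
\sum_{j\in\cL(\nu)\setminus l}(1-m_{\nu j}^2)\,\delta h^n_{\nu j}
\prod_{k\in\cL(\nu)\setminus\{l,j\}}m_{\nu k}.
\label{eq:lin}
\end{equation}
This is the linearized dynamics of Ref.~\cite{Kaba}. The criterion there uses the fixed point only through the stationary distribution of the beliefs. We realize that distribution by actual BP iterates, with their full dependence on the couplings, and we do not assume that an exact fixed point exists at finite $N$.

\begin{statement}{Theorem 3}
Assume (\ref{eq:Delta}). Let $\delta h^0$ be centered, with variance $b^0$, and independent of $m^0$. For fixed $s\ge0$ and $n\ge1$, the empirical law of $\delta h^n_{\mu l}$ and its second moment converge in probability to those of a centered Gaussian of variance
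\[
b^n=(\lambda_s)^n\,b^0,\qquad
\lambda_s=(K-1)\beta^2J^2(Q^s)^{K-2}\,\Ex\big(1-(m^s)^2\big)^2 .
\]
If $(M^s,Q^s)\to(M,Q)$, then $\lambda_s\to\lambda$. If $m^0$ has the law of $\tanh(\sqrt Fz+E)$ for any stationary solution, then $\lambda_s=\lambda$ for all $s$. In the stationary state, the perturbation therefore decays for $\lambda<1$ and grows for $\lambda>1$.
\end{statement}

\begin{pf}{Proof}
Apply Theorem~1 with $z^t=h^t$ for $1\le t\le s$ and $z^{s+n}=\delta h^n$ for $n\ge1$. We show by induction on $n$ that the limit variable $\delta h^n$ is centered and independent of $U=(m^0,h^1,\dots,h^s)$. For $n=0$ this is assumed. The variable in (\ref{eq:SE}) that generates $\delta h^{n+1}$ is
\[
X^{s+n+1}=\beta\sum_{j=1}^{K-1}\big(1-(m^s_j)^2\big)\,\delta h_j^n\prod_{k\ne j}m^s_k,
\]
where the subscripts label the independent copies. Given $U_1,\dots,U_{K-1}$, its terms are independent and centered. So it has mean zero, it is orthogonal to $X^1,\dots,X^s$, and $J^2\Ex(X^{s+n+1})^2=\lambda_sb^n$. By (\ref{eq:SE}), $\delta h^{n+1}$ is centered, has variance $\lambda_sb^n$, and is uncorrelated with $h^1,\dots,h^s$. These variables are jointly Gaussian and independent of $z^0$, so $\delta h^{n+1}$ is independent of $U$. The claims about $\lambda_s$ follow from (\ref{eq:EF}) and (\ref{eq:MQ}).
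\end{pf}

Two differences from the arXiv text of Ref.~\cite{Kaba} should be noted. First, its critical condition is printed without the factor $K-1$ of (\ref{eq:AT}). The factor equals one for the Sherrington-Kirkpatrick model, and Theorem~3 shows that it is needed for $K\ge3$. Second, its functional equation treats the perturbation as independent of the beliefs. We have just proved this independence at infinite connectivity for centered perturbations, which is the case that defines the AT threshold. In other cases the two may be dependent, and the exact description is the joint law (\ref{eq:tree}) or (\ref{eq:SE}).

No such dependence arises at the paramagnetic point $m_{\mu l}=0$, which is an exact fixed point for every $N$. For $K=2$, equation (\ref{eq:lin}) there becomes $\delta h^{n+1}_{\mu l}=\sum_{\nu\in\cM(l)\setminus\mu}\tanh(\beta J_\nu)\,\delta h^n_{\nu j}$, where $j$ is the other spin of $\nu$. Let $a^n$ and $b^n$ be the limiting mean and variance of the perturbation, now with $a^0$ arbitrary. At infinite connectivity, (\ref{eq:SE}) gives
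\[
a^{n+1}=\beta J_0\,a^n,\qquad b^{n+1}=\beta^2J^2\big(b^n+(a^n)^2\big),
\]
so the two thresholds are $\beta J_0=1$ and $\beta J=1$. For fixed $C$ and a uniformly random graph, put $\theta_p=\Ex\tanh^p\beta\cJ$. Taking the mean and the variance in (\ref{eq:tree}) gives
\[
a^{n+1}=(C-1)\theta_1a^n,\qquad
b^{n+1}=(C-1)\big(\theta_2b^n+(\theta_2-\theta_1^2)(a^n)^2\big).
\]
The thresholds for the mean, and for the variance of a centered perturbation, are therefore
\begin{equation}
(C-1)\,\Ex\tanh\beta\cJ=1,\qquad (C-1)\,\Ex\tanh^2\beta\cJ=1,
\label{eq:sparse}
\end{equation}
as stated in Ref.~\cite{Kaba}. The second also appears in the study of the Bethe lattice \cite{Thouless}.

To summarize, consider models in which any two spins share $o(C)$ couplings, with independent initial data as above. For any fixed number of updates, BP follows the RS iteration, and in the stationary state the AT parameter $\lambda$ governs its microscopic stability. The absence of feedback assumed in Ref.~\cite{Kaba} is the content of Lemma~2(c), and a second moment estimate is enough to prove it.

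All our statements take the thermodynamic limit before the number of updates grows. It would be interesting to know how far the argument extends to times that grow with $N$. We have also studied only the algorithm. The identification of (\ref{eq:sparse}) with equilibrium phase boundaries, which Ref.~\cite{Kaba} proposes on numerical evidence, is a separate question and is not addressed here.

\end{document}
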